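\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Sb}{\overline{S}_2}

\title{The Exact Window of Impulsive Releases:\\
Global Elimination in a Species Competition Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a competition model in which a resident species $S_1$, subject to an Allee effect, is opposed by releasing $u$ individuals of a species $S_2$ every $\tau$ units of time. Alves, Oliva and Schaerer proposed a sufficient condition for the global asymptotic stability of the $S_1$-free periodic solution. Under their ordering of the carrying capacities, we give a necessary and sufficient condition for every $\tau$. The successful release sizes form a nonempty bounded interval, whose endpoints are extreme values of one scalar function defined by the system without releases. We obtain a subinterval in closed form, and we obtain the upper endpoint in closed form whenever a dimensionless mortality parameter is at least $1/2$. The constant $1/2$ cannot be lowered. The results also correct the earlier condition, which admits releases that are too large and can admit releases that are too small.
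\end{abstract}

\section{Introduction}

One way to remove a harmful population is to introduce a competitor that takes its place. The replacement of wild \textit{Aedes aegypti} mosquitoes by mosquitoes carrying \textit{Wolbachia} is a well-known example. The competitor is usually released in batches at regular intervals, and the size of the wild population is poorly known. It is therefore useful to know which batch sizes lead to elimination from every initial state.

For impulsive models this question is commonly answered by a sufficient condition. Mailleret and Grognard \cite{MG} give one for a general predator--prey model, together with the condition for local stability, and Bliman et al.\ \cite{Bliman} give one for sterile males. For population replacement, Vicencio, Vasilieva and Gajardo \cite{VVG} use monotonicity to size the releases, and Nadin, Nahmani and Vauchelet \cite{NNV} optimize a single release in a scalar seasonal equation. Complete descriptions of periodic competition systems, from de Mottoni and Schiaffino \cite{dMS} to the recent work of Niu et al.\ \cite{Niu}, rely on a monotone period map. Another approach uses the topology of the plane. It goes back to Massera \cite{Massera} and was applied to population models by Campos, Ortega and Tineo \cite{COT} and by Ruiz-Herrera \cite{RH}.

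The work closest to ours is that of Alves, Oliva and Schaerer \cite{AOS}; see also the thesis \cite{thesis}. They add periodic releases to a model of Campo-Duarte, Cardona-Salgado and Vasilieva \cite{Campo} and construct a periodic solution $(0,\Sb(t))$ in which the resident is absent. Their main result \cite[Theorem 6]{AOS} states that this solution is globally asymptotically stable if
\begin{equation}\label{eq:old}
\Sb(t)>K_1\quad\text{for all }t\ge0,
\end{equation}
where $K_1$ is a parameter related to the carrying capacity of the resident.

In this work we replace \eqref{eq:old} by a necessary and sufficient condition. It holds for all parameters allowed in \cite{AOS}, every period $\tau$ and every constant release size $u$. We show that the positive $\tau$-periodic solutions are indexed by one number $\xi$, and that each $\xi$ corresponds to a single release size $R_\tau(\xi)$. Global stability holds exactly when $u$ is not a value of $R_\tau$, and these $u$ form a nonempty bounded interval (Theorem~\ref{thm:main}). When $2\delta_1K_1\ge r_1K_0$, in the notation of Section~\ref{sec:model}, the condition becomes
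\[
u_-(\tau)<u\le u_c(\tau).
\]
Here $u_-$ is the maximum of $R_\tau$ over an explicit interval and $u_c$ is an elementary function of the parameters (Theorem~\ref{thm:upper}). This case includes all the parameter ranges used in \cite{AOS}.

It follows that \eqref{eq:old} is not in fact sufficient. The model is competitive only while the resident is above a level $K_0$. Below that level the released species helps it, so that very large releases prevent extinction. For the same reason the period map is not monotone. We borrow the topological approach mentioned above to exclude recurrent behavior. The new steps are the description of all positive $\tau$-periodic solutions and the inequality that identifies the upper endpoint.

Section~\ref{sec:model} recalls the model and rewrites it in a convenient form. Section~\ref{sec:dyn} collects the tools, describes the periodic solutions, proves the stability criterion and turns it into a rule for choosing $u$. Section~\ref{sec:num} evaluates the formulas for the mosquito parameters of \cite{AOS}, and Section~\ref{sec:final} discusses the scope of the results. The two longest proofs are in the appendices.

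\section{Model Formulation}\label{sec:model}

The model of \cite{AOS}, with a constant release size $u>0$ and a period $\tau>0$, is
\begin{subequations}\label{eq:model}
\begin{align}
&\begin{cases}
\dfrac{dS_1}{dt}=S_1\left(\psi_1-\dfrac{r_1}{K_1}(S_1+S_2)\right)\left(\dfrac{S_1}{K_0}-1\right)-\delta_1S_1,\\[3mm]
\dfrac{dS_2}{dt}=S_2\left(\psi_2-\dfrac{r_2}{K_2}(S_1+S_2)\right)-\delta_2S_2,
\end{cases}&& t\ne k\tau,\label{eq:ode}\\
&\ S_1(t^+)=S_1(t),\qquad S_2(t^+)=S_2(t)+u,&& t=k\tau,\ k=0,1,2,\dots
\end{align}
\end{subequations}
The initial data are nonnegative and all parameters are positive. The birth and death rates are $\psi_i$ and $\delta_i$, and $r_i=\psi_i-\delta_i>0$. The Allee threshold $K_b$ and the carrying capacity $K_*$ of $S_1$ are the two roots of $(\psi_1-r_1x/K_1)(x/K_0-1)=\delta_1$. As in \cite{AOS}, we assume throughout that
\begin{equation}\label{eq:order}
0<K_0<K_b<K_2<K_1<K_*.
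\end{equation}
The further inequalities between the rates of the two species assumed in \cite{AOS} will not be needed.

We write $x=S_1$, $y=S_2$, $N=x+y$, and set
\[
a=\frac{r_1}{K_1},\qquad b=\frac{r_2}{K_2},\qquad d=\frac{\delta_1}{a},\qquad
M=\frac{\psi_1+\delta_1}{a}=K_1+2d,\qquad D=M-K_2>2d.
\]
For $x\neq K_0$, system \eqref{eq:ode} reads
\begin{equation}\label{eq:xy}
\dot x=ax\Big(1-\frac{x}{K_0}\Big)\big(N-\Phi(x)\big),\qquad \dot y=by(K_2-N),
\qquad\text{where }\ \Phi(x)=M+\frac{d\,x}{K_0-x}.
\end{equation}
On the line $x=K_0$ we have $\dot x=-\delta_1K_0$, so this line is crossed only toward smaller $x$.

On $(0,K_0)$ we have $\Phi>M$. On $(K_0,\infty)$ the function $\Phi$ is increasing, strictly concave and smaller than $M$, and its fixed points are $K_b$ and $K_*$. Hence $K_*<M$, and for $x>K_0$ we have $\Phi(x)>x$ exactly when $K_b<x<K_*$. By \eqref{eq:order} there is a unique $S_1^*\in(K_b,K_2)$ with $\Phi(S_1^*)=K_2$. The points $(S_1^*,K_2-S_1^*)$ and $(K_*,0)$ are equilibria of \eqref{eq:ode}.

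Finally, let $w(x)=\ln|x/(K_0-x)|$. Along a positive solution of \eqref{eq:ode} with $x\ne K_0$,
\begin{equation}\label{eq:w}
\frac{d}{dt}w(x)=a\big(N-\Phi(x)\big),\qquad
\frac{d}{dt}\Big(\frac{w(x)}{a}+\frac{\ln y}{b}\Big)=K_2-\Phi(x).
\end{equation}
We will integrate these identities over time, as in Volterra's classical law of averages.

\section{Model Dynamics Analysis}\label{sec:dyn}

We first state the general results that we use. We then determine the periodic solutions of \eqref{eq:model} and deduce the stability criterion from them.

\subsection{Definitions and tools}

Let $Q=(0,\infty)^2$. We write $\av{f}_I$ for the mean of $f$ over an interval $I$, and $\av f$ when $I=[0,\tau]$. If $\varphi_t$ is the flow of \eqref{eq:ode}, the states just after consecutive releases are related by the period map
\[
P(x,y)=\varphi_\tau(x,y)+(0,u).
\]
It maps $Q$ into $Q$, is injective and preserves orientation.

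\begin{definition}
A \emph{coexistence solution} is a $\tau$-periodic solution of \eqref{eq:model} with both components positive; it corresponds to a fixed point of $P$ in $Q$. A periodic solution is \emph{globally asymptotically stable} if it is Lyapunov stable and its difference with every nonnegative solution tends to zero.
\end{definition}

\begin{theorem}[Brouwer \cite{Brouwer}; see also \cite{Franks}]\label{thm:brouwer}
If an orientation-preserving homeomorphism $h$ of $\mathbb R^2$ has no fixed point, then every point has a neighborhood $V$ with $h^n(V)\cap V=\emptyset$ for all $n\ge1$.
\end{theorem}

\begin{theorem}[Center manifold theorem, {\cite[Section 2.8]{Carr}}]\label{thm:cm}
Suppose that a smooth planar map has a fixed point with eigenvalues $1$ and $\lambda\in(0,1)$. Then there is a locally invariant $C^1$ curve through that point, tangent to the eigenvector of the eigenvalue $1$.
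\end{theorem}

Our period map is not onto, so we need Brouwer's theorem for embeddings. Results of this kind are known (see \cite{RH} and its references). We include a short proof of the version we use.

\begin{lemma}\label{lem:plane}
Let $T:Q\to Q$ be continuous, injective and orientation-preserving. If $T$ has no fixed point, then no forward orbit of $T$ has an accumulation point in $Q$.
\end{lemma}

\begin{proof}
By invariance of domain, $T$ is an open embedding. Let $X$ be the quotient of $Q\times\mathbb N$ by the identifications $(z,n)\sim(Tz,n+1)$. It is an increasing union of open copies of $Q$. Hence it is a noncompact simply connected surface, and so it is homeomorphic to $\mathbb R^2$. The map $h[z,n]=[Tz,n]$ is an orientation-preserving homeomorphism of $X$, with inverse $[z,n]\mapsto[z,n+1]$, and it has no fixed point. If a forward orbit of $T$ accumulated at $z\in Q$, the conclusion of Theorem~\ref{thm:brouwer} would fail at $[z,0]$.
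\end{proof}

\subsection{Behavior of the solutions}

Freezing $x$ at a value $c\in[0,K_2)$ gives the auxiliary equation
\begin{equation}\label{eq:aux}
\dot Z=bZ(K_2-c-Z)\quad(t\ne k\tau),\qquad Z(k\tau^+)=Z(k\tau)+u.
\end{equation}
The case $c=0$ is treated in \cite[Theorem 3]{AOS}. For $m>K_2$ define
\begin{equation}\label{eq:U}
U_\tau(c,m)=(K_2-c)\,\frac{\big(e^{b\tau(m-K_2)}-1\big)\big(1-e^{-b\tau(m-c)}\big)}{1-e^{-b\tau(K_2-c)}}.
\end{equation}
As a function of $m$, this is an increasing bijection from $(K_2,\infty)$ onto $(0,\infty)$.

\begin{lemma}\label{lem:aux}
Equation \eqref{eq:aux} has a unique positive $\tau$-periodic solution $Z_c$. It attracts all nonnegative solutions and depends continuously on $c$. Moreover:
\begin{enumerate}
\item[(i)] The number $m_c=c+\av{Z_c}$ satisfies
\begin{equation}\label{eq:mc}
m_c=K_2+\frac1{b\tau}\ln\Big(1+\frac{u}{Z_c(\tau)}\Big),\qquad u=U_\tau(c,m_c).
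\end{equation}
On $(0,\tau]$ the function $Z_c$ is decreasing and larger than $K_2-c$.
\item[(ii)] Let $(x,y)$ solve \eqref{eq:model}. If $x\ge c$ for all large $t$, then $\limsup(y-Z_c)\le0$. If $x\le c$ for all large $t$, then $\liminf(y-Z_c)\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $K=K_2-c$ and $q=e^{-bK\tau}$. The period map of \eqref{eq:aux} is $z\mapsto u+Kz/(Kq+(1-q)z)$. It is increasing, strictly concave, bounded and positive at $0$. It therefore has a unique fixed point in $[0,\infty)$. This point attracts every orbit, has multiplier in $(0,1)$ and depends continuously on $c$.

Integrating $\dot Z_c/Z_c$ over a period gives $Z_c(0^+)=e^{b\tau(m_c-K_2)}Z_c(\tau)$, which is the first formula in \eqref{eq:mc}. Inserting this in $1/Z_c(\tau)=q/Z_c(0^+)+(1-q)/K$ gives
\begin{equation}\label{eq:Zmin}
Z_c(\tau)=K\,\frac{1-e^{-b\tau(m_c-c)}}{1-q}>K.
\end{equation}
Since $u=Z_c(0^+)-Z_c(\tau)$, the rest of (i) follows. Part (ii) is the scalar comparison principle, which applies because the releases preserve order.
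\end{proof}

All solutions of \eqref{eq:model} are bounded: $\dot x<0$ for $x>K_*$, and $y$ lies below a solution of \eqref{eq:aux} with $c=0$. The $S_1$-free periodic solution is $(0,\Sb)$ with $\Sb=Z_0$. We define
\begin{equation}\label{eq:uc}
u_c(\tau)=U_\tau(0,M)=K_2\,\frac{(e^{bD\tau}-1)(1-e^{-bM\tau})}{1-e^{-r_2\tau}}.
\end{equation}
Thus $m_0-M$ has the sign of $u-u_c$. By comparison $Z_{K_0}\le Z_0$, so \eqref{eq:mc} gives $m_{K_0}\ge m_0$ for every $u$. Taking $u=u_c$, and recalling that $K_*<M$, we get
\begin{equation}\label{eq:chain}
U_\tau(K_0,K_*)<U_\tau(K_0,M)\le u_c(\tau).
\end{equation}

The next result shows that releases above $u_c$ keep the resident alive.

\begin{proposition}\label{prop:pers}
If $u>u_c(\tau)$, there is $\eta>0$ such that $\liminf_{t\to\infty}S_1(t)\ge\eta$ for every solution with $S_1(0)>0$.
\end{proposition}

\begin{proof}
Let $\varepsilon=(m_0-M)/2>0$. It suffices to consider a solution with $x<K_0$ for $t\ge t_0$. By Lemma~\ref{lem:aux} we may increase $t_0$ so that, for $t\ge t_0$ and $k\tau\ge t_0$,
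\[
\tfrac12\inf Z_{K_0}\le y(t)\le2\sup Z_0,\qquad
\frac1b\ln\Big(1+\frac u{y(k\tau)}\Big)\ge(D+\varepsilon)\tau.
\]
An interval $[s,t)$ contains at least $(t-s)/\tau-1$ release times. Integrating $\dot y/y=b(K_2-N)$ between them gives
\[
\int_s^t(N-M)\ge\varepsilon(t-s)-C\qquad(t\ge s\ge t_0),
\]
with $C$ independent of the solution. By \eqref{eq:w}, the function $v=(K_0-x)/x$ solves $\dot v=-a(N-M)v+ad$. Variation of constants gives $\limsup v\le d\,e^{aC}/\varepsilon$. Since $x=K_0/(1+v)$, the claim follows.
\end{proof}

We now describe the coexistence solutions. Let
\[
J_1=(0,K_0),\qquad J_2=(S_1^*,K_*).
\]
For $\xi\in J_1\cup J_2$, let $(x_\xi,y_\xi)$ be the maximal solution of the system \eqref{eq:ode}, without releases, with
\[
x_\xi(0)=\xi,\qquad y_\xi(0)=\Phi(\xi)-\xi>0.
\]
This initial point lies on the curve $\dot x=0$.

\begin{theorem}\label{thm:coex}
For each $\xi\in J_1\cup J_2$ and $\tau>0$ there is exactly one $s\in(-\tau,0)$ in the domain of $x_\xi$ with $x_\xi(s)=x_\xi(s+\tau)$. Both $s$ and
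\begin{equation}\label{eq:R}
R_\tau(\xi)=y_\xi(s)-y_\xi(s+\tau)
\end{equation}
are smooth in $(\xi,\tau)$, and $R_\tau(\xi)>0$. Moreover:
\begin{enumerate}
\item[(i)] The coexistence solutions of \eqref{eq:model} are exactly the periodic extensions of $t\mapsto(x_\xi,y_\xi)(s+t)$, $0<t\le\tau$, for those $\xi$ with $R_\tau(\xi)=u$.
\item[(ii)] On $[s,s+\tau]$, the derivative $\dot x_\xi$ vanishes only at $0$. If $\xi\in J_1$, then $x_\xi$ rises to $\xi$ and then falls. If $\xi\in J_2$, then $x_\xi$ falls to $\xi$ and then rises, and it stays below $K_*$.
\item[(iii)] We have $R_\tau>U_\tau(K_0,M)$ on $J_1$ and $R_\tau<U_\tau(K_0,K_*)$ on $J_2$. At both ends of $J_2$, $R_\tau$ tends to $0$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:coex} is proved in Appendix~\ref{app:A}. It allows us to define
\begin{equation}\label{eq:upm}
u_-(\tau)=\max_{\xi\in J_2}R_\tau(\xi),\qquad u_+(\tau)=\inf_{\xi\in J_1}R_\tau(\xi),
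\end{equation}
and it shows that $R_\tau(J_2)=(0,u_-(\tau)]$.

\subsection{Exact condition for global stability}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:order}, and let $\tau>0$ and $u>0$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] The $S_1$-free periodic solution $(0,\Sb)$ is globally asymptotically stable.
\item[(b)] $S_1(t)\to0$ for every nonnegative solution.
\item[(c)] There is no coexistence solution.
\item[(d)] $u_-(\tau)<u<R_\tau(\xi)$ for every $\xi\in J_1$.
\end{enumerate}
Thus the successful release sizes form the interval $(u_-,u_+)$ if the infimum in \eqref{eq:upm} is attained, and the interval $(u_-,u_+]$ otherwise. This interval is nonempty and bounded, since
\begin{equation}\label{eq:bounds}
0<u_-(\tau)<U_\tau(K_0,K_*)<U_\tau(K_0,M)\le u_+(\tau)\le u_c(\tau).
\end{equation}
The solution $(0,\Sb)$ is locally asymptotically stable for $u<u_c(\tau)$ and unstable for $u>u_c(\tau)$.
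\end{theorem}

\begin{proof}
Clearly (a) implies (b), and (b) implies (c).

\emph{Step 1: (c) implies (b).} Take a solution with $x(0)>0$, and let $(x_n,y_n)$ be its state at time $n\tau^+$. This sequence is a bounded orbit of $P$ in $Q$ with $y_n\ge u$. By Lemma~\ref{lem:plane} it has no accumulation point in $Q$, so $x_n\to0$. Since $\dot x/x$ is bounded along the solution, $x(t)\to0$.

\emph{Step 2: (c) and (d) are equivalent.} Let $u>u_c$. By Proposition~\ref{prop:pers} and Step 1 there is a coexistence solution, so $u$ is a value of $R_\tau$. By Theorem~\ref{thm:coex}(iii) and \eqref{eq:chain}, this value is not taken on $J_2$. Hence $R_\tau(J_1)$, which is an interval by continuity, satisfies
\begin{equation}\label{eq:halfline}
R_\tau(J_1)\supset(u_c,\infty).
\end{equation}
Now (c) says that $u$ lies neither in the half-line $R_\tau(J_1)$ nor in $R_\tau(J_2)=(0,u_-]$, and this is (d). The bounds \eqref{eq:bounds} follow from Theorem~\ref{thm:coex}(iii), \eqref{eq:chain} and \eqref{eq:halfline}.

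\emph{Step 3: linearization.} Let $z=\Sb(0^+)$. Near $(0,z)$ we can write
\[
P(x,y)=\big(xe^{G(x,y)},H(x,y)\big)
\]
with $G$ and $H$ smooth. At $x=0$ the per capita growth rate of $x$ is $a(y-M)$. The Jacobian of $P$ at $(0,z)$ is therefore triangular, with eigenvalues
\begin{equation}\label{eq:mult}
e^{a\tau(m_0-M)}\qquad\text{and}\qquad\lambda=\partial_yH(0,z)\in(0,1),
\end{equation}
where $\lambda$ is the multiplier from the proof of Lemma~\ref{lem:aux}. This proves the last assertion of the theorem.

\emph{Step 4: (b) implies (a).} Assume (b). Lemma~\ref{lem:aux}(ii) gives $Z_c-o(1)\le y\le Z_0+o(1)$ for every small $c>0$. Letting $c\to0$ shows that $(0,\Sb)$ attracts every solution. Proposition~\ref{prop:pers} gives $u\le u_c$, and for $u<u_c$ stability follows from Step 3.

Let $u=u_c$. Theorem~\ref{thm:cm} provides a locally invariant $C^1$ graph $y=\chi(x)$ through $(0,z)$. Put $\rho(x,y)=y-\chi(x)$ and $G_0(x)=G(x,\chi(x))$. Near $(0,z)$ the function $\rho\circ P$ vanishes on the graph, and its $y$-derivative at $(0,z)$ is $\lambda$. Hence on a small box $B=\{0\le x\le\epsilon,\ |\rho|\le\epsilon\}$ we have
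\[
|\rho\circ P|\le\theta|\rho|,\qquad |G-G_0|\le C|\rho|,
\]
with constants $\theta<1$ and $C$. If the points of index $0,\dots,n-1$ of an orbit in $Q$ lie in $B$, it follows that
\begin{equation}\label{eq:box}
|\rho_n|\le\theta^n|\rho_0|,\qquad
\Big|\ln\frac{x_n}{x_0}-\sum_{k<n}G_0(x_k)\Big|\le\frac{C|\rho_0|}{1-\theta}.
\end{equation}
A zero of $G_0$ in $(0,\epsilon]$ would give a coexistence solution, so $G_0$ has constant sign there. Any orbit in $Q$ eventually stays in $B$ and has $\ln x_n\to-\infty$, so by \eqref{eq:box} this sign is negative. Then \eqref{eq:box} gives $x_n\le x_0e^{C|\rho_0|/(1-\theta)}$. By induction, an orbit starting close enough to $(0,z)$ stays in $B$ and satisfies these bounds for all $n$. The bound on $\rho_n$ also holds on the invariant axis $x=0$. This proves stability.
\end{proof}

The lower endpoint has a meaning of its own, which does not depend on the form of the model below $K_0$.

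\begin{corollary}\label{cor:cross}
Every solution of \eqref{eq:model} eventually satisfies $S_1<K_0$ if and only if $u>u_-(\tau)$. If the releases are stopped at a time $t>0$ at which $S_1<K_0$, the solution converges to $(0,K_2)$.
\end{corollary}

\begin{proof}
For $u\le u_-$, Theorem~\ref{thm:coex} gives a coexistence solution with $x>S_1^*$. For $u>u_-$, replace the first equation by $\dot x=-\delta_1x$ in the region $x\le K_0$. The new vector field is locally Lipschitz, its solutions are bounded, and its period map is again continuous, injective and orientation-preserving. A coexistence solution of the new system would lie in $x>K_0$ and solve \eqref{eq:model}, which is impossible since $u\notin R_\tau(J_2)$. As in Step 1 above, $x\to0$ for the new system. The two systems agree until $x$ reaches $K_0$, and this proves the first claim.

Without releases and with $0<x<K_0$, we have $\dot y\ge by(K_2-K_0-y)$, so $y$ stays away from zero. By \eqref{eq:w}, $w(x)/a+(\ln y)/b$ decreases at a rate of at least $D$. Hence $x\to0$, and then $y\to K_2$.
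\end{proof}

\begin{remark}\label{rem:old}
By \eqref{eq:Zmin}, the minimum of $\Sb$ tends to $K_2/(1-e^{-r_2\tau})$ as $u\to\infty$. If $\tau$ is small enough for this limit to exceed $K_1$, then \eqref{eq:old} holds for all large $u$, although $(0,\Sb)$ is unstable for $u>u_c$. So \cite[Theorem 6]{AOS} has counterexamples for every admissible set of parameters. Its proof uses a differential inequality for $S_1$ that is valid only when $S_1\ge K_0$, and it uses an upper bound for $S_2$ where a lower bound is needed.
\end{remark}

\subsection{A method to select $u$ (the two endpoints)}

By Theorems~\ref{thm:coex}(iii) and~\ref{thm:main}, the closed-form condition
\[
U_\tau(K_0,K_*)\le u\le U_\tau(K_0,M)
\]
always gives global asymptotic stability. We now locate the endpoints more precisely. The upper one is governed by the numbers
\[
\kappa=\frac d{K_0}=\frac{\delta_1K_1}{r_1K_0},\qquad \kappa_*=\frac{D}{2D+K_2}<\frac12 .
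\]

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:order}.
\begin{enumerate}
\item[(i)] Suppose that $\kappa\ge1/2$, or that $\kappa\ge\kappa_*$ and $D\ge2K_0$. Then, for every $\tau>0$, the solution $(0,\Sb)$ is globally asymptotically stable if and only if
\[
u_-(\tau)<u\le u_c(\tau).
\]
\item[(ii)] If $\kappa<\kappa_*$, then $u_+(\tau)<u_c(\tau)$ for all sufficiently small $\tau$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:B}. When $D\ge2K_0$, it shows that $u_+=u_c$ for all periods exactly when $\kappa\ge\kappa_*$.

The constant $1/2$ in (i) cannot be lowered. Indeed, \eqref{eq:order} holds whenever $2K_0<K_2<K_1$, because $\Phi(x)>K_1$ for $x>2K_0$. Given $\kappa<1/2$, fix $K_0$ and $K_2>2K_0$, and let $K_1\to\infty$ with $\delta_1/r_1=\kappa K_0/K_1$. Then $\kappa_*\to1/2$, so (ii) eventually applies.

For the lower endpoint we use the function
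\begin{equation}\label{eq:mu}
\mu(\xi)=-\dot y_\xi(0)=b\big(\Phi(\xi)-\xi\big)\big(\Phi(\xi)-K_2\big).
\end{equation}

\begin{proposition}\label{prop:lower}
The function $u_-(\tau)$ is strictly increasing, and
\[
\lim_{\tau\to0}\frac{u_-(\tau)}{\tau}=\max_{\xi\in J_2}\mu(\xi),\qquad
u_-(\tau)<e\,K_*\Big(\frac Dd\Big)^{b/a}\quad\text{for all }\tau>0.
\]
\end{proposition}

\begin{proof}
Fix $\xi\in J_2$ and drop the subscript. On $[s,0]$ we have $\dot x\le0$, so $N\ge\Phi(x)>K_2$. On $(0,s+\tau]$ we have $\dot x>0$. At a first time there with $N=K_2$ we would get $\dot N=\dot x>0$, which is impossible. So $\dot y<0$ on $[s,s+\tau]$. Differentiating $x(s)=x(s+\tau)$ in $\tau$ gives
\[
\partial_\tau s=\frac{\dot x(s+\tau)}{\dot x(s)-\dot x(s+\tau)}\in(-1,0),\qquad
\partial_\tau R_\tau(\xi)=\dot y(s)\,\partial_\tau s-\dot y(s+\tau)(1+\partial_\tau s)>0.
\]
Since the maximum in \eqref{eq:upm} is attained, $u_-$ is strictly increasing.

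The initial points with $\xi\in J_2$ form a bounded set. Hence, for small $\tau$, $\dot y_\xi=-\mu(\xi)+O(\tau)$ on $[-\tau,\tau]$, uniformly in $\xi$. This gives $R_\tau=\tau\mu+O(\tau^2)$ uniformly on $J_2$, and the limit follows.

For the last bound it suffices to estimate $y(s)$, because $R_\tau(\xi)<y(s)$. We may assume $y(s)>K_*$. Note that $y(0)<K_*$ and that $\Phi(x)<K_*$ on $[s,0]$. While $y\ge K_*$,
\[
N-\Phi(x)\ge N-K_*\ge\Big(1-\frac{K_*}y\Big)(N-K_2)=-\Big(1-\frac{K_*}y\Big)\frac{\dot y}{by},
\]
and $N-\Phi(x)\ge0$ on the rest of $[s,0]$. On $J_2$ we have $0<w<w(S_1^*)=\ln(D/d)$. Integrating the first identity in \eqref{eq:w} over $[s,0]$, we obtain
\[
\ln\frac Dd>\frac ab\int_{K_*}^{y(s)}\Big(1-\frac{K_*}v\Big)\frac{dv}v>\frac ab\Big(\ln\frac{y(s)}{K_*}-1\Big).
\]
This is the required bound.
\end{proof}

\section{Numerical Results}\label{sec:num}

We evaluate the formulas above for the mosquito parameters of \cite[Table 1]{AOS}:
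\[
\psi_1=0.32667,\quad\delta_1=0.03333,\quad\psi_2=0.21333,\quad\delta_2=0.06666,
\]
with $K_0=30$, $K_1=374$ and $K_2=300$. No simulation is involved. We find
\[
d\approx42.49,\qquad M\approx458.99,\qquad S_1^*\approx40.94,\qquad K_*\approx413.17,\qquad\kappa\approx1.42.
\]
Hence Theorem~\ref{thm:upper}(i) applies. It applies throughout the ranges listed in that table, since $\delta_1\ge1/42$ and $\psi_1\le0.38$ give $\kappa>0.78$. Table~\ref{tab:window} lists release sizes for which global stability is proved. Proposition~\ref{prop:lower} also gives $u_-(\tau)<2557$ for every period.

\begin{table}[ht]
\centering
\caption{Every $u$ between the two entries of a column gives global asymptotic stability. The first row is an upper bound for $u_-$. The second row is the exact upper endpoint, rounded down.}\label{tab:window}
\begin{tabular}{lccccc}
\toprule
$\tau$ (days) & 3 & 7 & 14 & 21 & 30\\
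\midrule
$\lceil U_\tau(K_0,K_*)\rceil$ & 65 & 155 & 348 & 621 & 1168\\
$\lfloor u_c(\tau)\rfloor$ & 108 & 267 & 648 & 1282 & 2820\\
\bottomrule
\end{tabular}
\end{table}

$\bullet$ Case 1: releases inside the window.
The pairs $(\tau,u)=(3,80)$, $(7,200)$ and $(14,600)$ were observed to succeed in the simulations of \cite{AOS}. Table~\ref{tab:window} proves global stability for all three. The last two do not satisfy \eqref{eq:old}. In fact, by \eqref{eq:Zmin}, no release satisfies \eqref{eq:old} once $\tau\ge r_2^{-1}\ln\big(K_1/(K_1-K_2)\big)\approx11.05$.

$\bullet$ Case 2: releases that are too large.
For $(\tau,u)=(7,300)$ the minimum of $\Sb$ is about $374.47$, so \eqref{eq:old} holds. However, $u_c(7)\approx267.7$, so $S_1$ persists from every positive initial value. The first multiplier in \eqref{eq:mult} is only about $1.07$, which may explain why the simulation in \cite{AOS} suggested elimination. The pair $(14,43760)$ used there also lies above the window.

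$\bullet$ Case 3: releases that are too small.
Let $u=14\tau$ and $\tau\to0$. By \eqref{eq:U} and \eqref{eq:mc}, $\Sb$ converges uniformly to the positive root of $bz(z-K_2)=14$. We have
\[
bK_1(K_1-K_2)\approx13.53<14<14.33\approx\mu(100).
\]
For small $\tau$, the first inequality shows that \eqref{eq:old} holds. The second, with Proposition~\ref{prop:lower}, shows that $u<u_-(\tau)$. There is then a coexistence solution with $S_1>S_1^*$ at all times. This counterexample lies entirely in the region where the model is competitive.

\section{Final Remarks}\label{sec:final}

For releases of constant size and under \eqref{eq:order}, Theorem~\ref{thm:main} determines when the $S_1$-free solution is globally asymptotically stable. For $u\le u_-$ the resident can survive above its Allee threshold. For $u>u_+$ it can survive below $K_0$. Between these values it is eliminated from every initial state.

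The two endpoints should be interpreted differently. The upper one arises because the recruitment term in \eqref{eq:ode} is a product of two factors that can both be negative. It is better viewed as a limit on the validity of the model than as a prediction about mosquitoes. The lower one depends only on the equations for $S_1>K_0$, and by Corollary~\ref{cor:cross} it is the exact threshold for bringing every resident population below $K_0$.

Some questions remain. We have characterized $u_-$ as a one-dimensional maximum and bounded it, but we have no closed formula for it. When $\kappa_*\le\kappa<1/2$ and $D<2K_0$, Theorem~\ref{thm:main} applies, but we have not decided whether $u_+=u_c$. Seasonal parameters would need a different argument, since the construction of $R_\tau$ uses the fact that \eqref{eq:ode} is autonomous.

\appendix

\section{Proof of Theorem \ref{thm:coex}}\label{app:A}

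\begin{proof}
\emph{Step 1: shape of the orbits.} At a point of a positive solution of \eqref{eq:ode} where $\dot x=0$, we have $x\ne K_0$ and $N=\Phi(x)$. Differentiating \eqref{eq:xy} at such a point gives
\begin{equation}\label{eq:xpp}
\ddot x=-ab\,xy\Big(1-\frac x{K_0}\Big)\big(\Phi(x)-K_2\big).
\end{equation}
So $\ddot x<0$ at every critical point with $x<K_0$, and $\ddot x>0$ at every critical point with $x>S_1^*$.

For $\xi\in J_1$, the time $0$ is a strict local maximum of $x_\xi$. The nearest other critical point on either side would have $x<\xi$, so it would also be a strict local maximum, which is impossible. Hence $\dot x_\xi>0$ for $t<0$ and $\dot x_\xi<0$ for $t>0$. For $\xi\in J_2$ the same argument gives the opposite signs. In that case $x_\xi<K_*$ for $t\ge0$, because $\dot x<0$ when $x=K_*$ and $y>0$.

\emph{Step 2: definition of $R_\tau$.} Let $(t_\xi,\infty)$ be the domain of the solution, and consider
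\[
F(s)=x_\xi(s+\tau)-x_\xi(s),\qquad\max\{t_\xi,-\tau\}<s\le0.
\]
By Step 1, $F'<0$ and $F(0)<0$ if $\xi\in J_1$, while $F'>0$ and $F(0)>0$ if $\xi\in J_2$. We claim that $F$ has the opposite sign near the left end of its domain.

If $t_\xi<-\tau$, this holds because $F(s)\to\xi-x_\xi(-\tau)$. Otherwise $t_\xi$ is finite, and $x_\xi(s)$ has a monotone limit as $s\downarrow t_\xi$, different from $K_0$. If this limit were positive and finite, the second identity in \eqref{eq:w} would keep $y_\xi$ bounded, and the solution could be continued. So the limit is $0$ for $\xi\in J_1$ and $\infty$ for $\xi\in J_2$, and the claim follows.

Thus $F$ has a unique zero $s$, which is smooth in $(\xi,\tau)$ by the implicit function theorem. Together with Step 1, this proves (ii). Integrating \eqref{eq:w} over $[s,s+\tau]$ gives
\[
\ln\frac{y_\xi(s)}{y_\xi(s+\tau)}=b\int_s^{s+\tau}\big(\Phi(x_\xi)-K_2\big)\,dt>0.
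\]
Hence $R_\tau(\xi)>0$, and this arc is a coexistence solution for $u=R_\tau(\xi)$.

\emph{Step 3: there are no other coexistence solutions.} Let $(x,y)$ be one. It cannot meet the line $x=K_0$, which is crossed in one direction only. Integrating \eqref{eq:w} over a period gives
\begin{equation}\label{eq:avg}
\av N=\av{\Phi(x)}=K_2+\frac1{b\tau}\ln\Big(1+\frac u{y(\tau)}\Big)>K_2.
\end{equation}
It suffices to find $t_0\in(0,\tau)$ with $\dot x(t_0)=0$ and $\xi=x(t_0)\in J_1\cup J_2$. The solution is then a time translate of $(x_\xi,y_\xi)$, and the uniqueness in Step 2 gives $s=-t_0$ and $u=R_\tau(\xi)$.

If $x<K_0$, Rolle's theorem provides $t_0$. If $x>K_0$, then \eqref{eq:avg} gives $\max x>S_1^*$. By \eqref{eq:xpp}, this maximum is not attained in $(0,\tau)$. It is therefore attained at $0$ and $\tau$, and the minimum $\xi$ is attained at some $t_0\in(0,\tau)$. Since $\ddot x(t_0)\ge0$, \eqref{eq:xpp} gives $\xi\ge S_1^*$. Equality would make the solution an equilibrium of \eqref{eq:ode} on $(0,\tau]$, contradicting $u>0$. Finally, $\Phi(\xi)-\xi=y(t_0)>0$ gives $\xi<K_*$. This proves (i).

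\emph{Step 4: bounds.} Consider the coexistence solution given by $\xi$, with $u=R_\tau(\xi)$. If $\xi\in J_1$, Lemma~\ref{lem:aux}(ii) and periodicity give $y\ge Z_{K_0}$. Comparing \eqref{eq:mc} with \eqref{eq:avg}, we get $m_{K_0}\ge\av{\Phi(x)}>M$, so $u>U_\tau(K_0,M)$. If $\xi\in J_2$, then $y\le Z_{K_0}$ and $m_{K_0}\le\av{\Phi(x)}<\Phi(K_*)=K_*$, so $u<U_\tau(K_0,K_*)$.

As $\xi$ tends to an end of $J_2$, the point $(\xi,\Phi(\xi)-\xi)$ tends to an equilibrium. The solution then converges to that equilibrium uniformly on $[-\tau,\tau]$, so $R_\tau(\xi)\to0$. This proves (iii).
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:B}

We begin with an elementary inequality for means.

\begin{lemma}\label{lem:means}
Let $g$ be positive and continuous on $[0,\tau]$, and suppose that $g$ and $1/g$ are both convex. Then $\av g_I\av{1/g}_I\le\av g\av{1/g}$ for every subinterval $I$.
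\end{lemma}

\begin{proof}
Let $I=[s,t]$ and $A(s,t)=\av g_I\av{1/g}_I$. The mean of a convex function is at most the mean of its two endpoint values. Hence
\[
(t-s)\,\partial_t\ln A=\frac{g(t)}{\av g_I}+\frac{1/g(t)}{\av{1/g}_I}-2
\ge\frac{2g(t)}{g(s)+g(t)}+\frac{2g(s)}{g(s)+g(t)}-2=0.
\]
In the same way $\partial_s\ln A\le0$. So $A$ does not decrease when $I$ is enlarged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(i)]
By \eqref{eq:halfline}, $R_\tau(J_1)$ is an interval containing $(u_c,\infty)$. By Theorem~\ref{thm:main} it suffices to show that it does not contain $u_c$. Suppose then that $u=u_c$ and that $(x,y)$ is a coexistence solution with $0<x<K_0$.

We work on $[0,\tau]$ and use right limits at $0$. Put $Z=\Sb$, $g=Z-K_2$ and $\Delta=Z-y$. Lemma~\ref{lem:aux} gives
\[
g>0,\qquad\av Z=M,\qquad\av g=D,\qquad\Delta\ge0.
\]
Since $Z$ and $y$ have the same jump, $\Delta(0)=\Delta(\tau)$. Subtracting their equations gives
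\begin{equation}\label{eq:Delta}
\dot\Delta/b=-(2Z-K_2)\Delta+xZ+\Delta^2-x\Delta .
\end{equation}

\emph{Step 1: an adjoint solution.} Let $\Sigma=g(0)+g(\tau)+K_2$ and define
\[
\omega(t)=\frac{g(0)g(\tau)}{\Sigma\,g(t)},\qquad\phi=\frac{1-\omega}{Z}.
\]
Since $g$ decreases, $0<\omega\le g(0)/\Sigma<1$, and hence $0<\phi<1/K_2$. From $\dot g=-bZg$ we get $\dot\omega=bZ\omega$, and a direct calculation gives
\begin{equation}\label{eq:phi}
\dot\phi/b=(2Z-K_2)\phi-1,\qquad\phi(0)=\phi(\tau)=1/\Sigma.
\end{equation}
Dividing \eqref{eq:phi} by $\phi$ and averaging gives $\av{1/\phi}=2D+K_2$. By Jensen's inequality, $\av\phi\ge1/(2D+K_2)$. Averaging \eqref{eq:phi} itself gives $2\av\omega=1-K_2\av\phi$. Therefore
\begin{equation}\label{eq:omega}
\av\omega\le\kappa_*.
\end{equation}

\emph{Step 2: a lower bound for $\av{\omega x}$.} The function $\phi\Delta$ takes equal values at $0$ and $\tau$. Averaging its derivative, with \eqref{eq:Delta} and \eqref{eq:phi}, and using $\Delta^2-x\Delta\ge-x^2/4$, we get
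\[
\av\Delta=\av{\phi\,(xZ+\Delta^2-x\Delta)}\ge\av x-\av{\omega x}-\frac{\av{x^2}}{4K_2}.
\]
On the other hand, \eqref{eq:avg} gives $\av\Delta=M-\av{\Phi(x)-x}=\av x-\kappa\av{x/(1-x/K_0)}$. Hence
\begin{equation}\label{eq:low}
\kappa\av{\frac{x}{1-x/K_0}}\le\av{\omega x}+\frac{\av{x^2}}{4K_2}.
\end{equation}

\emph{Step 3: choice of constants.} Let $\nu=1/2$ if $\kappa\ge1/2$, and $\nu=\kappa_*$ otherwise. Put $\beta=(1-\nu)/D$. Then $\kappa_*\le\nu\le\kappa$, and we claim that
\begin{equation}\label{eq:nu}
\nu\Big(\frac1{K_0}-\beta\Big)\ge\frac1{4K_2}.
\end{equation}
In the first case $D>2d\ge K_0$. So $\beta<1/(2K_0)$, and the left side exceeds $1/(4K_0)>1/(4K_2)$.

In the second case $D\ge2K_0$, so the left side is at least $\nu(1+\nu)/(2K_0)$. It remains to check that $K_2\nu(1+\nu)\ge K_0/2$, where $K_2\nu=(2/K_2+1/D)^{-1}$. If $K_2\ge2D$, then $K_2\nu\ge D/2\ge K_0$. If $K_2<2D$, then $1+\nu>5/4$, while $K_2>K_0$ and $D\ge2K_0$ give $K_2\nu>2K_0/5$. This proves \eqref{eq:nu}. In particular, $\beta K_0<1$.

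\emph{Step 4: an upper bound for $\av{\omega x}$.} We have $\dot g=-bg(g+K_2)$ and $\frac{d}{dt}(1/g)=b(1+K_2/g)$. One more differentiation shows that $g$ and $1/g$ are convex. Since $\omega$ is a constant multiple of $1/g$, Lemma~\ref{lem:means} and \eqref{eq:omega} give
\begin{equation}\label{eq:A2}
\av\omega_I\av g_I\le\nu D\qquad\text{for every subinterval }I.
\end{equation}
For $0<\ell<\max x$, let $I_\ell=\{t\in[0,\tau]:x(t)\ge\ell\}$. By Theorem~\ref{thm:coex}(ii) this is an interval, and $x$ takes the same value at its two ends. Integrating \eqref{eq:w} over it gives $\av y_{I_\ell}=\av{\Phi(x)-x}_{I_\ell}$. Since $Z\ge y$ and $\Phi(x)\ge M+\nu x$, it follows that
\[
\av g_{I_\ell}\ge D\big(1-\beta\av x_{I_\ell}\big)>0.
\]
By \eqref{eq:A2} and Jensen's inequality,
\[
\av\omega_{I_\ell}\le\frac{\nu}{1-\beta\av x_{I_\ell}}\le\nu\av{\frac1{1-\beta x}}_{I_\ell}.
\]
Multiply by the length of $I_\ell$ and integrate in $\ell$. By Fubini's theorem,
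\begin{equation}\label{eq:up}
\av{\omega x}\le\nu\av{\frac{x}{1-\beta x}}.
\end{equation}

\emph{Step 5: contradiction.} From \eqref{eq:low}, \eqref{eq:up} and $\nu\le\kappa$,
\[
\nu\av{\frac x{1-x/K_0}-\frac x{1-\beta x}}\le\frac{\av{x^2}}{4K_2}.
\]
For $0<x<K_0$, however,
\[
\frac x{1-x/K_0}-\frac x{1-\beta x}=\frac{(1/K_0-\beta)\,x^2}{(1-x/K_0)(1-\beta x)}>\Big(\frac1{K_0}-\beta\Big)x^2 .
\]
These two inequalities contradict \eqref{eq:nu}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(ii)]
For fixed $\xi\in J_1$, \eqref{eq:R} and \eqref{eq:mu} give $R_\tau(\xi)/\tau\to\mu(\xi)$ as $\tau\to0$. The formula for $\mu$ is smooth at $\xi=0$, and \eqref{eq:uc} gives $u_c(\tau)/\tau\to bMD=\mu(0)$. Since $\Phi'(0)=\kappa$,
\[
\mu'(0)=b\big((\kappa-1)D+\kappa M\big)=b(2D+K_2)(\kappa-\kappa_*)<0.
\]
Choose $\xi\in J_1$ with $\mu(\xi)<\mu(0)$. Then $u_+(\tau)\le R_\tau(\xi)<u_c(\tau)$ for all small $\tau$.
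\end{proof}

\end{document}
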